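# Black-Box Indistinguishability of Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties train the same learning rule on independent data and expose their classifiers only through queries. How much data do they need before an auditor, who knows both training sets and asks $q$ adaptive queries, cannot tell the classifiers apart? For unbounded $q$ this is the TV indistinguishability of Kalavasis, Karbasi, Moran and Velegkas, which is achievable only for classes of finite Littlestone dimension. We study the cost beyond that barrier.

Every class of infinite Littlestone dimension needs $\Omega((q/\log q)^{2/3})$ examples. For halfspaces, fixed neural architectures and all other classes definable in an o-minimal structure, $\widetilde O(q^{2/3})$ examples suffice. Every VC class needs only $q^{1-\Omega(1)}$. The corresponding form of replicability costs $\Theta(q^2)$ for every VC class of infinite Littlestone dimension, so the known equivalence between the two notions becomes a cubic separation. Finally, indistinguishability against a single query already implies sample compression.

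## 1 Introduction

A finding earns trust when a second group, applying the same method to its own data, reaches the same result. In machine learning the result is a trained model, and an outsider can often examine a model only by submitting inputs and reading predictions. This paper asks how much data makes two independently trained models look the same under such an examination.

We study binary classification over a countable domain $\mathcal X$. A *learning rule* $A$ maps a sample $S\in(\mathcal X\times\{0,1\})^n$ to a distribution $A(S)$ over classifiers. We write $A(S,r)$ for the classifier produced from the random seed $r$. The rule is $(\alpha,\beta)$-*accurate* for a class $\mathcal H$ if, for every realizable distribution $\mathcal D$,
$$\Pr_{S\sim\mathcal D^n,\,r}[\mathrm{err}_{\mathcal D}(A(S,r))>\alpha]\le\beta .$$

**Indistinguishability.** Kalavasis, Karbasi, Moran and Velegkas [KKMV23] call a rule indistinguishable if the expected dissimilarity between $A(S)$ and $A(S')$ is small for independent $S,S'\sim\mathcal D^n$. Their definition allows any integral probability metric, and they develop the theory for total variation (TV) distance.

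**Replicability.** An algorithm is replicable [ILPS22] if $A(S,r)=A(S',r)$ with high probability when the two runs share the seed. On countable domains, every TV indistinguishable rule has a replicable implementation with the same sample size [KKMV23].

**The Littlestone Barrier.** Both notions are achievable exactly when the Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ is finite [ALMM19, BLM20, KKMV23]. This excludes thresholds, linear classifiers and neural networks. However, TV distance models an auditor who reads the entire classifier. We bound the auditor's access and determine the resulting cost.

### 1.1 Query Indistinguishable Learning Rules

A $q$-*query test* is a decision tree of depth $q$. It adaptively reads at most $q$ values of a classifier and then accepts or rejects.

**Definition 1 (Query Distance).** For distributions $P,Q$ over classifiers,
$$d_q(P,Q)=\sup_T\Big|\Pr_{h\sim P}[T\text{ accepts }h]-\Pr_{h\sim Q}[T\text{ accepts }h]\Big|,$$
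where $T$ ranges over $q$-query tests.

This is an integral probability metric, and it increases to TV distance as $q\to\infty$. Allowing randomized tests does not change it.

**Definition 2 (Query Indistinguishability).** A rule $A$ is $(q,\rho)$-*indistinguishable* if $\mathbf E_{S,S'\sim\mathcal D^n}\,d_q(A(S),A(S'))\le\rho$ for every realizable $\mathcal D$.

The supremum is inside the expectation, so the test may depend on both training sets.

**Definition 3 (Query Replicability).** For jointly distributed classifiers $h,h'$, let $e_q(h,h')$ be the supremum, over $q$-query tests, of the probability that the test has different transcripts on $h$ and $h'$. An algorithm is $(q,\rho)$-*replicable* if $\mathbf E_{S,S'}\,e_q(A(S,r),A(S',r))\le\rho$ for every realizable $\mathcal D$. The probability in $e_q$ is over the shared seed $r$.

Since $d_q\le e_q$, this is the stronger requirement. It becomes ordinary replicability as $q\to\infty$.

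Throughout, we fix $\alpha\in(0,1/2)$ and $\beta,\rho>0$ with $\beta+\rho<1$, and take $q\ge2$ in asymptotic statements. Let $n_{\mathcal H}(q)$ be the least sample size of an $(\alpha,\beta)$-accurate, $(q,\rho)$-indistinguishable learner. Let $n^{\rm rep}_{\mathcal H}(q)$ be the analogue for replicability. Constants in upper bounds may depend on $\mathcal H,\alpha,\beta,\rho$.

Even one query is a substantial requirement, as the following result shows. Its proof is in Appendix F.

**Proposition 1 (Indistinguishability Implies Compression).** *Let $A$ be an $n$-sample, $(\alpha,\beta)$-accurate, $(1,\rho)$-indistinguishable rule with $\alpha+\beta+\rho<1/2$. For every finite nonempty realizable set $U$ of examples, there is $S\in U^n$ such that the majority vote of $A(S)$ is correct on all of $U$.*

Thus $\mathcal H$ has a compression scheme that stores a sequence of $n$ examples. The proof also applies to partial concept classes. Some learnable partial classes have no bounded compression scheme [AHHM21], so they admit no such rule.

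### 1.2 Summary of Contributions

Call a class *definable* if it is definable in an o-minimal expansion of the real field (Section 3). Examples are halfspaces, polynomial threshold functions, and ReLU or sigmoid networks of any fixed architecture.

**Theorem 1 (Main Result).** *Let $\mathcal H$ have finite VC dimension. Then:*

| Class | $n_{\mathcal H}(q)$ | $n^{\rm rep}_{\mathcal H}(q)$ |
|---|---|---|
| $\mathrm{Ldim}<\infty$ | $O(1)$ | $O(1)$ |
| $\mathrm{Ldim}=\infty$, definable | $\widetilde\Theta(q^{2/3})$ | $\Theta(q^2)$ |
| $\mathrm{Ldim}=\infty$, arbitrary | between $\widetilde\Omega(q^{2/3})$ and $q^{1-\Omega(1)}$ | $\Theta(q^2)$ |

The first row follows from [BLM20, KKMV23]. We prove the other two.

- In Section 2, we show that $O(n^{3/2}\log n)$ queries suffice to audit any learner for any class of infinite Littlestone dimension. The characterization of [KKMV23] is the case $q=\infty$, and we obtain it for the optimal range of parameters.
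- In Section 3, we give a learner that matches this bound for definable classes. For every VC class, it withstands polynomially more queries than it has training examples.
- In Section 4, we determine the cost of query replicability for all classes.

We do not determine the exact exponent of $n_{\mathcal H}(q)$ for VC classes that are not definable.

### 1.3 Related Work

**Relaxations of Replicability.** The equivalences among replicability, TV indistinguishability and differential privacy are due to [GKM21, BGH+23, KKMV23]. The closest relaxation to ours is pointwise replicability [HIY25, Zha26], which asks for agreement at one point chosen independently of the samples. Our test is adaptive and knows the samples. The learner in our replicability upper bound is the averaging rule of [HIY25]. Composition theorems [BBE+26] give sample size nearly linear in $q$ when all $q$ tasks are given in advance.

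**Private Prediction.** Dwork and Feldman [DF18] introduced predictors whose answers, rather than whose descriptions, are private. Yan [Yan26] obtains polylogarithmic dependence on the number of queries in several settings, using predictors that update their state. Here the classifier is fixed before any query is asked, and the entire sample is redrawn.

**Sample Compression.** Every class of VC dimension $d$ has a compression scheme of size $2^{O(d)}$ [MY16], recently improved to $O(d^2\log^2d)$ [CGJ+26]. The linear conjecture remains open. Proposition 1 gives a sufficient condition for compression in terms of stability.

**Techniques.** The Ramsey reduction to order-invariant learners comes from [ALMM19], and binary search against such learners appears there and in [LM20]. Our de Finetti argument specializes results of Ryll-Nardzewski and Kallenberg [Kal05]. The arcsine correlation test comes from fingerprinting codes [Tar03, DSS+15]. Choosing parameters one coordinate at a time follows private halfspace learning [BMNS19]. Dyadic and low-crossing decompositions are familiar from private range counting [MN12]. The new ingredients are the branching audit of Section 2 and the coupling of Section 3.

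## 2 Query Indistinguishability and the Littlestone Dimension

**Theorem 2 (Lower Bound).** *There is $C=C(\alpha,\beta,\rho)$ with the following property. If $\mathrm{Ldim}(\mathcal H)=\infty$ and $q\ge Cn^{3/2}\log(2n)$, then no $n$-sample $(\alpha,\beta)$-accurate learner for $\mathcal H$ is $(q,\rho)$-indistinguishable. Hence $n_{\mathcal H}(q)=\Omega((q/\log q)^{2/3})$.*

**Proof Sketch of Theorem 2.** The class contains arbitrarily long chains of thresholds. After a Ramsey argument, the learner's answers are independent coin flips whose bias is a random step function, with jumps only at training points. Accuracy forces this function to change by a constant.

The test runs a binary search over the points of $S$. It follows *every* branch on which the function changes by more than about $n^{-1/2}$. If few branches survive at each level, the search finds a jump at a training point. If many survive, their interiors reveal a correlation with $S$. Either way, the test examines $O(\sqrt n)$ intervals at a cost of $O(n\log n)$ queries each. The full proof is in Appendices B and C.

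The proof uses only finitely supported distributions, so it applies to arbitrary domains.

**Corollary 1.** *On any domain, an $(\alpha,\beta)$-accurate $\rho$-TV indistinguishable learner with $\alpha<1/2$ and $\beta+\rho<1$ exists only if $\mathrm{Ldim}(\mathcal H)<\infty$.*

This was proved in [KKMV23] for countable domains and $\beta<\frac{1-\rho}{1+\rho}$. They observe that it fails for $\beta\ge1-\rho$ and ask about the range in between.

## 3 Query Indistinguishable Learners for VC Classes

**Definition 4 (Definable Class).** Let $\Omega\subseteq\mathbb R^t\times\mathbb R^m$ be definable in an o-minimal expansion of the real field, and let $\mathcal X\subseteq\mathbb R^m$ be countable. The class $\{h_\theta:\theta\in\mathbb R^t\}$, where $h_\theta(x)=\mathbf 1[(\theta,x)\in\Omega]$, is *definable*.

This includes every $\Omega$ given by a first-order formula in $+,\times,<$ and $\exp$ [Wil96].

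**Theorem 3 (Upper Bound).** *If $\mathcal H$ is definable, then $n_{\mathcal H}(q)=O(q^{2/3}\log^4q)$. If $\mathcal H$ has VC dimension at most $d\ge2$ and dual VC dimension at most $d^*\ge1$, then $n_{\mathcal H}(q)=O(q^{1-1/(3dd^*)})$.*

The learner adds Gaussian multiplier bootstrap noise to an averaged classifier. It uses a *base learner* $B$, which maps $t$ batches of $m_0$ examples each to a hypothesis in $\mathcal H$. Both $t$ and $m_0$ are independent of $q$.

**Algorithm 1** (parameters $k,\sigma,\tau$).

1. Split the sample into batches $z_{ij}$, for $i\in[t]$ and $j\in[k]$. Call $(z_{ij})_{j\in[k]}$ the $i$-th *pool*.
2. Let $\bar f$ be the average of $B(z_{1j_1},\dots,z_{tj_t})$ over $(j_1,\dots,j_t)\in[k]^t$. Let $f_{ij}$ be the average over the tuples with $j_i=j$.
3. With independent standard Gaussians $g_{ij}$, set
$$F=\bar f+\frac{\sigma}{\sqrt k}\sum_{i,j}g_{ij}f_{ij}.$$
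4. With independent standard Gaussians $(N_x)_{x\in\mathcal X}$, output $h(x)=\mathbf 1[F(x)+\tau N_x\ge1/2]$.

**Proof Sketch of Theorem 3.** Step 4 hides any uniform change in $F$ much smaller than $q^{-1/2}$. Two independent copies of $\bar f$ differ by about $k^{-1/2}$, which only gives $k\approx q$.

The noise in Step 3 improves this. With $\sigma\approx k^{-1/4}$, it absorbs the sampling error in the $\sqrt k$ most important directions. For a suitable base learner, the error in the remaining directions is $\widetilde O(k^{-3/4})$. The noise itself depends on the sample, but its two copies can also be coupled to within $\widetilde O(k^{-3/4})$. So $k\approx q^{2/3}$ suffices.

The base learner must let each batch move the hypothesis along a path on which every label changes few times. Definability provides such paths. The full proof is in Appendix D.

**Remark 1.** The indistinguishability guarantee holds for all distributions, realizable or not. The variables $N_x$ need only be $q$-wise independent.

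## 4 Query Indistinguishability and Replicability

**Theorem 4 (The Cost of Query Replicability).** *If $\mathcal H$ has finite VC dimension and infinite Littlestone dimension, then $n^{\rm rep}_{\mathcal H}(q)=\Theta(q^2)$.*

For halfspaces over $\mathbb Q^m$, a sample of size $n$ can therefore withstand about $n^{3/2}$ queries under indistinguishability, but only about $n^{1/2}$ under replicability. For unbounded tests, the two notions have the same sample complexity up to a change in $\rho$ [KKMV23].

**Proof Sketch of Theorem 4.** After the Ramsey reduction, a shared seed cannot align the two step functions, because it carries no information about how $S$ and $S'$ interleave. The functions differ by $\Omega(n^{-1/2})$ on average over some interval, and random queries there find a disagreement. The full proof is in Appendix E.

## 5 Conclusion

The sample complexity of indistinguishability is either bounded or polynomial in the number of queries. The smallest possible exponent is $2/3$, and it is attained by the standard geometric classes. Three questions remain.

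1. Is $n_{\mathcal H}(q)=q^{2/3+o(1)}$ for every VC class of infinite Littlestone dimension?
2. Is $n_{\mathcal H}(1)$ polynomial in the VC dimension? By Proposition 1, a positive answer would strengthen polynomial sample compression.
3. Which logarithmic factors are necessary for thresholds?

## A Preliminaries

We use the following known facts.

**(F1)** If $\mathrm{Ldim}(\mathcal H)=\infty$, then for every $N$ there are $x_1,\dots,x_N$ on which $\mathcal H$ realizes all labelings $x_j\mapsto\mathbf 1[j>i]$, for $0\le i\le N$. This is due to Shelah and Hodges; see [ALMM19].

**(F2)** A class of VC dimension at most $d\ge1$ has at most $(N+1)^d$ patterns on $N$ points. These patterns have an $\eta$-cover of size $(C/\eta)^d$ in normalized Hamming distance [Hau95]. The expected uniform deviation between empirical and true means on $N$ independent points is $O(\sqrt{d/N})$. The dual class has VC dimension less than $2^{d+1}$.

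**(F3)** If the VC dimension is at most $d\ge2$, then any list of $N\ge2$ hypotheses can be ordered so that the label of each $x$ changes $O_d(N^{1-1/d}\log N)$ times along the list [CW89].

**(F4)** In an o-minimal expansion of the real field, the following hold [vdD98]:

- Definable classes have finite VC dimension.
- Every definable family of nonempty sets has a definable choice function.
- The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals and points.

**(F5)** For symmetric $N\times N$ matrices $Y_j$ and independent uniform signs $\epsilon_j$, we have $\mathbf E\|\sum_j\epsilon_jY_j\|\le(2\ln(2N)\|\sum_jY_j^2\|)^{1/2}$ [Tro15].

**(F6)** A nonconstant linear function of a uniform point in a convex body has a log-concave density. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ [LV07].

## B Order-Invariant Learners

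In this appendix, $\mathrm{Ldim}(\mathcal H)=\infty$ and $A(S,r)$ is an $n$-sample $(\alpha,\beta)$-accurate learner. Let $\mathcal U$ be the law of $(x,\mathbf 1[x>1/2])$ for uniform $x\in(0,1)$. The *order type* of a tuple of examples consists of their labels and the relative order of their points.

**Lemma 1.** *There are random bits $h_S(x)$, indexed by $S\in((0,1)\times\{0,1\})^n$ and $x\in(0,1)$, with the following properties.*

*(a) Their finite-dimensional laws are invariant under increasing bijections of $(0,1)$.*

*(b) If $A$ is $(q,\rho)$-indistinguishable, then $\mathbf E_{S,S'\sim\mathcal U^n}d_q(h_S,h_{S'})\le\rho$. If $A$ is $(q,\rho)$-replicable, the same holds for $e_q$.*

*(c) For $S\sim\mathcal U^n$ and $\gamma>0$, the probability that $h_S$ mislabels more than $(\alpha+\gamma)R$ of $R$ fresh examples from $\mathcal U$ is at most $\beta+e^{-2\gamma^2R}$.*

*Proof.* Take a chain $x_1,\dots,x_N$ from (F1). For a $j$-element subset $V$ of the chain, consider the law of the array
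$$\big(A(S,r)(x):\ S\in(V\times\{0,1\})^n,\ x\in V\big).$$
Identifying $V$ with $[j]$ in order, this law is a point of a simplex that depends only on $j$ and $n$.

Fix $m$. For each $j\le m$, partition that simplex into finitely many sets of TV diameter at most $1/m$. For large $N$, Ramsey's theorem gives an $m$-element subchain $V_m$ such that, for each $j\le m$, all its $j$-element subsets have laws in the same part.

Pass to a subsequence of $m$ along which these laws converge for every $j$, and call the limits $\nu_j$. The restriction of $\nu_j$ to any $i$-element subset is $\nu_i$. Kolmogorov's extension theorem now gives a process satisfying (a).

For (b), note that $d_q(h_S,h_{S'})$ depends only on the order type of $(S,S')$. Let $\mathcal U_M$ be the analogue of $\mathcal U$ on a symmetric grid of $2M$ points. For each pair $(S,S')$ of grid samples with $2n$ distinct points, fix a nearly optimal test. The grid and all queries of these tests lie in a finite set $V$.

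Embed $V$ in $V_m$ in order. Then $\mathcal U_M$ becomes a realizable distribution, so the expected advantage of these tests against $A$ is at most $\rho$. Let $m\to\infty$, and then $M\to\infty$. The law of the order type under $\mathcal U_M$ converges to its law under $\mathcal U$, which proves the claim for $d_q$. The argument for $e_q$ is identical.

The bound in (c) holds for $A$ by accuracy and Hoeffding's inequality. It passes to the limit in the same way. ∎

From now on, sample points are distinct. The points of $S$ cut $(0,1)$ into $n+1$ *gaps*.

**Lemma 2.** *There are random vectors $p(S)=(p_0,\dots,p_n)\in[0,1]^{n+1}$ with the following properties. Let $f_S$ be the step function equal to $p_i$ on gap $i$.*

*(a) Given $p(S)$, the bits $h_S(x)$ at points outside $S$ are independent with means $f_S(x)$.*

*(b) For disjoint $S,S'$, the law of $(p(S),p(S'))$ depends only on the order type of $S$ and the order type of $S'$, and not on their interleaving.*

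*(c) For distinct $x_1,\dots,x_m$ outside $S\cup S'$,*
$$\Pr[h_S(x_j)=h_{S'}(x_j)\text{ for all }j]\le\mathbf E\prod_j\big(1-|f_S(x_j)-f_{S'}(x_j)|\big).$$

*Proof.* We use an averaging principle. Suppose bounded variables $(Y_x)_{x\in J}$ satisfy $\mathbf EY_x^2=b$ and $\mathbf EY_xY_y=c$ for $x\ne y$. Their averages over finite sets $V,V'\subseteq J$ have squared $L^2$ distance
$$(b-c)\,\big\|\mathbf 1_V/|V|-\mathbf 1_{V'}/|V'|\big\|_2^2 .$$
So as $|V|\to\infty$, the averages converge in $L^2$ to a limit that does not depend on the sets chosen.

By Lemma 1(a), this applies to $h_S$ on each gap. Let $p_i$ be the limit on gap $i$. Given distinct points $x_j$ outside $S$, each can be moved within its own small interval without changing the order type. Averaging over these intervals gives
$$\mathbf E\prod_jh_S(x_j)=\mathbf E\prod_jf_S(x_j).$$
Including and averaging further points gives the same identity with any monomial in $p(S)$ multiplying both integrands. This proves (a).

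For (c), apply the same argument to $|h_S-h_{S'}|$ on the gaps of $S\cup S'$. Its limiting average on each gap is at least $|f_S-f_{S'}|$.

For (b), it suffices to swap adjacent points $s\in S$ and $s'\in S'$. Let both vary in the interval $J$ between the neighboring remaining points. For bounded continuous $\varphi,\varphi'$, put $Y_s=\varphi(p(S))$ and $Y'_{s'}=\varphi'(p(S'))$. By invariance, $\mathbf EY_sY'_{s'}$ takes one value for $s<s'$ and one for $s>s'$. The averaging principle applies to $(Y_s)$ and gives a limit $Y$. Averaging $s$ on either side of $s'$ shows that both values equal $\mathbf E\,YY'_{s'}$. ∎

A *block* is an open interval $I=(u,v)$. Its *size* is the number of points of $S$ in it. Its *increment* is $\Delta(I)=f_S(v^-)-f_S(u^+)$. Cut $(0,1)$ at $1/2$ and at $R$ independent uniform points, and call the resulting $R+2$ intervals *root blocks*.

**Lemma 3.** *For every $\delta>0$ there are $R$ and $\gamma_0>0$, depending only on $\alpha,\delta$, such that the following hold for independent $S,S'\sim\mathcal U^n$.*

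*(a) With probability at least $1-\beta-\delta$, some root block has $|\Delta|\ge\gamma_0$.*

*(b) Given the root blocks, their sizes, $S'$, $p(S)$ and $p(S')$, the points of $S$ are distributed as independent uniform points within their root blocks.*

*Proof.* Put $\gamma=(1/2-\alpha)/4$, and view the $R$ cut points as fresh examples. Except with probability $2e^{-2\gamma^2R}$, each label occurs at least $(1/2-\gamma)R$ times.

Suppose also that the values of $f_S$ at the cut points are all within $\gamma$ of each other. Then the conditional expected number of mistakes on them is at least $(1/2-\gamma)(1-\gamma)R\ge(\alpha+2\gamma)R$. By Lemma 2(a), there are more than $(\alpha+\gamma)R$ mistakes, except with probability $e^{-2\gamma^2R}$.

By Lemma 1(c), two of the values therefore differ by more than $\gamma$, except with probability $\beta+4e^{-2\gamma^2R}$. Almost surely $f_S$ is continuous at every cut, so some root block then has $|\Delta|\ge\gamma/R$. Taking $R$ large proves (a).

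The order type of $S$ is determined by its sorting permutation and its number of points below $1/2$. The permutation is independent of the set of points, and the count is determined by the sizes of the root blocks. Part (b) now follows from Lemma 2(b). ∎

## C The Proof of Theorem 2

Set $\delta=(1-\beta-\rho)/6$, take $R,\gamma_0$ from Lemma 3, and let $\Lambda=\lceil16\pi^2/\delta\rceil$. We construct a randomized test that knows $S,S'$ and distinguishes $h_S$ from $h_{S'}$. Write $f$ for the step function of the classifier being tested.

**Measurements.** To *measure* at $u^+$, query $m$ new points just to the right of $u$, before the next point of $S\cup S'$, and average the answers. Define measurement at $u^-$ symmetrically. By Lemma 2(a), the result is an independent average of $m$ bits with mean $f(u^\pm)$. Call it *accurate* if its error is at most $a$. We choose $m$ and $a$ below.

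**A Statistic for One Block.** Let $I=(u,v)$ have size $k\ge1$, and let $y$ be the result of an earlier measurement at $u^+$. Draw $\theta$ from the density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$, and put $x=u+\theta(v-u)$. Let $J$ count the points of $S$ in $(u,x)$. Measure at $x^+$, and let $b=1$ if the result differs from $y$ by at least $5a$, and $b=0$ otherwise. Define
$$Z_I=b\cdot\frac{J-k\theta}{\sqrt{k\theta(1-\theta)}}.$$

**Algorithm 2.** The level-$0$ *candidates* are the root blocks. For $j=0,1,\dots$, with $k_j=\lfloor n2^{-j}\rfloor$, do the following.

1. Measure at both ends of each candidate of positive size. Call it *live* if the results differ by at least $10a$. If no candidate is live, reject.
2. If at least $\Lambda k_j$ candidates are live, take the leftmost $\Lambda k_j$ of them. Accept if $\sum_IZ_I\ge\Lambda\sqrt{k_j}/(4\pi)$, and reject otherwise.
3. Otherwise, measure on both sides of a median point of $S$ in each live block. If the two results differ by more than $2a$ in any block, accept. If not, split each live block at that point to obtain the candidates of level $j+1$.

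**Query Complexity.** Level-$j$ candidates have size at most $k_j$. For $j\ge1$, there are at most $\min\{(R+2)2^j,\,4\Lambda n2^{-j}\}$ of them. So the total number of candidates is at most some $M=O(\sqrt n)$, and there are at most $5M$ measurements. Set
$$a=\frac{\gamma_0}{13M},\qquad m=\Big\lceil a^{-2}\ln\frac{10M}{\delta}\Big\rceil .$$
By Hoeffding's inequality, each measurement is inaccurate with probability at most $\delta/(5M)$. Hence all are accurate except with probability $\delta$. The test makes $5Mm=O(n^{3/2}\log(2n))$ queries.

**Conditional Uniformity.** Let the *history* consist of the data conditioned on in Lemma 3(b), together with the endpoints, sizes and measurement results obtained so far. Given the history, the points of $S$ inside the current candidates are independent and uniform.

This follows by induction from Lemma 3(b). Revealing a median leaves independent uniform points on each side. The law of a measurement at an endpoint is determined by the history. For $h_S$ it depends on $p(S)$ and the endpoint's rank, and for $h_{S'}$ it depends on $f_{S'}$ and the endpoint's location.

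Consequently, given the history at the start of Step 2, the variables $Z_I$ are independent. In each block $J\sim\mathrm{Bin}(k,\theta)$ given $\theta$, so $\mathbf EZ_I^2\le1$.

**The Classifier $h_{S'}$.** Almost surely $f_{S'}$ is continuous at every point of $S$. With accurate measurements, Step 3 never accepts.

In Step 2, $b$ is independent of $J$ given $\theta$, so $\mathbf EZ_I=0$. By Chebyshev's inequality, Step 2 accepts with probability at most $16\pi^2/\Lambda\le\delta$. The total acceptance probability is at most $2\delta$.

**The Classifier $h_S$.** Suppose that all measurements are accurate and the test rejects in Step 1. The increment of a root block is the sum of the increments of its unsplit descendants and the jumps at the splitting points. Each such increment is at most $12a$ in absolute value, and each such jump is at most $4a$. Thus every root block has $|\Delta|\le12aM<\gamma_0$. By Lemma 3(a), this has probability at most $\beta+\delta$.

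Now suppose that Step 2 is reached and the preceding measurements were accurate. In a live block of size $k$, the function $f_S$ takes values $p_i,\dots,p_{i+k}$, where $|p_i-y|\le a$ and $|p_{i+k}-y|\ge9a$. Given $\theta$ and $J$, the probability that $b=1$ is a function $\psi(J)$, with $\psi(0)\le1/4$ and $\psi(k)\ge3/4$.

Let $g(\theta)=\mathbf E\,\psi(\mathrm{Bin}(k,\theta))$. Differentiating the binomial probabilities gives
$$\mathbf E[\psi(J)(J-k\theta)\mid\theta]=\theta(1-\theta)g'(\theta).$$
Therefore
$$\mathbf EZ_I=\frac1{\pi\sqrt k}\int_0^1g'(\theta)\,d\theta=\frac{\psi(k)-\psi(0)}{\pi\sqrt k}\ge\frac1{2\pi\sqrt{k_j}}.$$
The sum in Step 2 has mean at least $\Lambda\sqrt{k_j}/(2\pi)$ and variance at most $\Lambda k_j$. So Step 2 rejects with probability at most $\delta$. The total acceptance probability is at least $1-\beta-3\delta$.

The expected advantage of the test is at least $1-\beta-5\delta>\rho$. By Lemma 1(b), $A$ is not $(q,\rho)$-indistinguishable. ∎

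## D The Proof of Theorem 3

### D.1 The Base Learner

Say that $B$ has *crossing number* $b=b(k)$ if the following holds. Fix all its arguments but one, and substitute any $2k$ batches for the remaining one. The resulting hypotheses can be ordered so that, for every $x$, those labeling $x$ by $1$ form at most $b$ intervals.

**Lemma 4.** *For every $\varepsilon>0$, there is a base learner with expected error at most $\varepsilon$ on every realizable distribution, and with the following crossing number.*

*(a) For a definable class, $b=O(1)$.*

*(b) For a class of VC dimension at most $d\ge2$, $b=O(k^{1-1/d}\log k)$, with $t=1$.*

*Proof.* For (b), use empirical risk minimization on a large enough batch, together with (F2) and (F3).

For (a), we choose one parameter from each batch. Given $\theta_1,\dots,\theta_{i-1}$ and a batch $z_i$, consider the parameter vectors with this prefix that make the fewest mistakes on $z_i$. Their $i$-th coordinates form a nonempty set, definable uniformly in $(\theta_{<i},z_i)$. Let $\theta_i=\phi_i(\theta_{<i},z_i)$ be a definable choice from this set, and put $B(z_1,\dots,z_t)=h_\theta$.

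Let $o_i$ be the infimum of the true error over parameter vectors with prefix $\theta_{\le i}$. Then $o_0=0$ and
$$o_i\le o_{i-1}+2\sup_{h\in\mathcal H}|\mathrm{err}_{z_i}(h)-\mathrm{err}_{\mathcal D}(h)|.$$
By (F2) and (F4), the expected final error $\mathbf Eo_t$ is at most $\varepsilon$ for large $m_0$.

Now fix every batch except $z_i$. The output depends on $z_i$ only through the real number $u=\theta_i$, and the later coordinates are definable functions of $u$. The set of $u$ for which the output labels $x$ by $1$ belongs to a definable family with parameters $(\theta_{<i},z_{>i},x)$. By (F4), it has boundedly many components. Ordering the batches by $u$ proves (a). ∎

### D.2 Coupling Two Runs

All random functions below are constant on the parts of a finite partition of $\mathcal X$. For two such functions, define
$$W(F,F')=\inf\mathbf E\min\Big\{1,\ \frac{\sqrt q}{\tau}\|F-F'\|_\infty\Big\},$$
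where the infimum is over couplings. This is a Wasserstein distance, so it satisfies the triangle inequality. It is also subadditive under sums of independent random functions.

**Lemma 5.** *The classifiers obtained from $F$ and $F'$ by Step 4 of Algorithm 1 are at distance at most $W(F,F')$ in $d_q$.*

*Proof.* First let $F,F'$ be fixed, with $\|F-F'\|_\infty\le\eta$. Give the test the real value $F(x)+\tau N_x$, or $F'(x)+\tau N_x$, at each new query. By the chain rule, the KL divergence between the transcripts is at most $q\eta^2/(2\tau^2)$. By Pinsker's inequality, their TV distance is at most $\sqrt q\,\eta/(2\tau)$. Now average over a coupling. ∎

Let $L\subset[2k]$ contain one uniformly random element of each pair $\{2j-1,2j\}$, independently over $j$. Let $L'$ be its complement, and let $\xi\in\{\pm1\}^{2k}$ equal $1$ on $L$ and $-1$ on $L'$. For $y\in\mathbb R^{2k}$, the sum $\langle\xi,y\rangle$ is subgaussian with variance proxy $2\|y\|^2$.

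We repeatedly use the following standard bound. The expected maximum absolute value of $k^{O(1)}$ subgaussian variables with variance proxy $s^2$ is $O(s\sqrt{\log k})$.

**Lemma 6.** *Let $a_1,\dots,a_{2k}$ be vectors of norm at most $1$. Put $\Sigma_L=\frac1k\sum_{l\in L}a_la_l^\top$ and $\Sigma=\frac1{2k}\sum_{l=1}^{2k}a_la_l^\top$. Then, in operator norm,*
$$\mathbf E\|\Sigma_L^{1/2}-\Sigma^{1/2}\|=O(k^{-1/2}\log^{3/2}k).$$

*Proof.* Work in the span of the vectors, which has dimension at most $2k$. The identity $\sqrt s=\frac1\pi\int_0^\infty\frac{s}{s+\lambda}\lambda^{-1/2}d\lambda$ gives
$$\Sigma_L^{1/2}-\Sigma^{1/2}=\frac1\pi\int_0^\infty\sqrt\lambda\,D_\lambda\,d\lambda,\qquad D_\lambda=(\Sigma+\lambda I)^{-1}-(\Sigma_L+\lambda I)^{-1}.$$
We always have $\|D_\lambda\|\le1/\lambda$.

Put $Q=(\Sigma+\lambda I)^{-1/2}$ and $Y=Q(\Sigma_L-\Sigma)Q$. Then $D_\lambda=Q(I-(I+Y)^{-1})Q$, so $\|D_\lambda\|\le2\|Y\|/\lambda$ when $\|Y\|\le1/2$. When $\|Y\|>1/2$, the same inequality follows from $\|D_\lambda\|\le1/\lambda$.

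With $M_l=Qa_la_l^\top Q$, we have $Y=\frac1{2k}\sum_j\xi_{2j}(M_{2j}-M_{2j-1})$ and $M_l^2\preceq M_l/\lambda$. Hence
$$\frac1{4k^2}\sum_j(M_{2j}-M_{2j-1})^2\preceq\frac1{2k^2\lambda}\sum_lM_l=\frac{Q\Sigma Q}{k\lambda}\preceq\frac{I}{k\lambda(1+\lambda)},$$
where the last step uses $\|\Sigma\|\le1$. By (F5), $\mathbf E\|Y\|\le\sqrt{2\ln(4k)/(k\lambda(1+\lambda))}$.

Use the bound $1/\lambda$ for $\lambda\le1/k$ and the bound $2\|Y\|/\lambda$ otherwise. The expected norm of the integral is at most
$$\frac2{\sqrt k}+O\Big(\sqrt{\frac{\log k}{k}}\Big)\int_{1/k}^\infty\frac{d\lambda}{\lambda\sqrt{1+\lambda}}=O(k^{-1/2}\log^{3/2}k).\qquad∎$$

**Lemma 7 (Coupling).** *Let $G:[2k]\times\mathcal X\to[0,1]$ have $k^{O(1)}$ distinct columns $G_x$. Assume that:*

*(i) $G(l,x)=\langle a_l,v_x\rangle$, where $\|a_l\|\le1$ and $\|v_x\|\le\Gamma$.*

*(ii) Some subspace of $\mathbb R^{2k}$ of dimension at most $K$ is within Euclidean distance $w\sqrt k$ of every column.*

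*With independent standard Gaussians $g_l$, let $F_L(x)=\sum_{l\in L}(1/k+\sigma g_l/\sqrt k)\,G(l,x)$. Then*
$$\mathbf E_L\,W(F_L,F_{L'})\le\frac1\sigma\sqrt{\frac Kk}+O\Big(\sqrt{\frac qk}\,(\sigma\Gamma+w)\log^2k\Big).$$

*Proof.* We may assume that equal columns have equal $v_x$. Write $m_L(x)=\frac1k\sum_{l\in L}G(l,x)$.

*Matching the covariances.* Given $L$, the Gaussian process $F_L$ has the law of $m_L(x)+\sigma\langle\Sigma_L^{1/2}g,v_x\rangle$ for a standard Gaussian vector $g$. Define $\widetilde F_L$ by replacing $\Sigma_L$ with $\Sigma$. Using the same $g$ in both processes, Lemma 6 gives
$$\mathbf E\|F_L-\widetilde F_L\|_\infty=O(\sigma\Gamma k^{-1/2}\log^2k).$$
The same holds for $L'$.

*Matching the means.* Comparing covariances shows that $\widetilde F_L$ and $\widetilde F_{L'}$ have the laws of
$$m_L(x)+\frac{\sigma}{\sqrt{2k}}\langle g,G_x\rangle\qquad\text{and}\qquad m_{L'}(x)+\frac{\sigma}{\sqrt{2k}}\langle g',G_x\rangle,$$
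where $g,g'$ are standard Gaussian vectors in $\mathbb R^{2k}$. Also $m_L(x)-m_{L'}(x)=\langle\xi,G_x\rangle/k$.

Let $P$ be the orthogonal projection onto the subspace in (ii), and put $u=\sqrt2\,P\xi/(\sigma\sqrt k)$. We can couple $g,g'$ so that $g'=g+u$ except with probability $\|u\|/2$. Since $\mathbf E\|P\xi\|^2\le2K$, the expected failure probability is at most $\sqrt{K/k}/\sigma$. When the coupling succeeds,
$$\widetilde F_L(x)-\widetilde F_{L'}(x)=\frac1k\langle\xi,(I-P)G_x\rangle .$$
By (ii), the right side is subgaussian with variance proxy $2w^2/k$. Its expected maximum absolute value is $O(w\sqrt{\log k/k})$. The triangle inequality for $W$ completes the proof. ∎

### D.3 Analysis of Algorithm 1

Take $B$ from Lemma 4 with $\varepsilon=\alpha\beta/12$. Set $\tau^2=\alpha\beta/48$ and $\sigma=(2t/\rho)\sqrt{K/k}$, where $K=o(k)$ is chosen below. The sample size is $tm_0k=O(k)$.

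**Accuracy.** For a fresh example $(x,y)$, we have $\mathbf E|\bar f(x)-y|\le\varepsilon$. Given the sample and $x$, the total Gaussian noise has variance at most $t\sigma^2+\tau^2$. A mistake requires either $|\bar f(x)-y|\ge1/4$ or noise of magnitude at least $1/4$. So the expected error is at most
$$4\varepsilon+16(t\sigma^2+\tau^2)\le\alpha\beta$$
for large $k$. Markov's inequality gives $(\alpha,\beta)$-accuracy.

**Replacing One Pool.** Pass from $S$ to $S'$ by replacing one pool at a time. Consider the step that replaces pool $i$. Condition on the other pools and on the $k$ unordered pairs $\{z_{ij},z'_{ij}\}$. Number these $2k$ batches so that the two runs receive $L$ and $L'$.

At most $2k^t$ hypotheses occur in the two runs. By (F2) applied to the dual class, $\mathcal X$ splits into $k^{O(1)}$ parts on which all of them are constant.

Let $G(l,x)$ be the average prediction of $B$ at $x$, with batch $l$ in position $i$ and the other arguments ranging over their pools. The function in Step 3 is $F_L+H_L$, where $F_L$ is as in Lemma 7 and
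$$H_L=\frac\sigma{\sqrt k}\sum_{i'\ne i}\sum_jg_{i'j}f_{i'j}.$$
The two terms are independent given $L$.

Each $f_{i'j}(x)$ is an average over $l\in L$ of fixed numbers in $[0,1]$. The expected maximum change in these averages, when $L$ is replaced by $L'$, is $O(\sqrt{\log k/k})$. Using the same Gaussians $g_{i'j}$ in both runs gives
$$\mathbf E\|H_L-H_{L'}\|_\infty=O(\sigma k^{-1/2}\log k).\tag{1}$$

**The Factorization.** Fix the other arguments of $B$, and order the $2k$ hypotheses as in the definition of crossing number. Put $\ell=\lceil\log_2(2k)\rceil+1$. Each position lies in $\ell$ dyadic intervals. The positions labeling $x$ by $1$ form a disjoint union of at most $2b\ell$ dyadic intervals.

Let $a_l$ be the indicator vector of the first collection, divided by $\sqrt\ell$. Let $v_x$ be the indicator vector of the second collection, multiplied by $\sqrt\ell$. Their inner product is the prediction of hypothesis $l$ at $x$.

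Concatenate these vectors over the $k^{t-1}$ choices of the other arguments, and scale each concatenation by $k^{-(t-1)/2}$. This proves (i) for $G$ with $\Gamma=\ell\sqrt{2b}$.

Now sum over the $t$ replacements. Lemmas 5 and 7, together with (1), give
$$\mathbf E\,d_q(A(S),A(S'))\le\frac\rho2+O\Big(\sqrt{\frac qk}\,(\sigma\Gamma+w)\log^2k\Big).\tag{2}$$
It remains to choose $K$ and verify (ii).

**Definable Classes.** Here $\Gamma=O(\log k)$. The matrix with rows $a_l$ has squared Frobenius norm at most $2k$, so its $(K+1)$-st singular value is at most $\sqrt{2k/K}$. The column $G_x$ is this matrix applied to $v_x$. Its top $K$ left singular vectors therefore give (ii) with $w=\Gamma\sqrt{2/K}$.

Take $K=\lceil\sqrt k\rceil$. The last term of (2) is $O(\sqrt q\,k^{-3/4}\log^3k)$. This is at most $\rho/2$ for $k=\lceil Cq^{2/3}\log^4q\rceil$ with $C$ large.

**General VC Classes.** Here $t=1$ and $\Gamma=O(k^{1/2-1/(2d)}\log^{3/2}k)$. The columns of $G$ are binary and form a class of VC dimension at most $d^*$. By (F2), the span of a cover with at most $K$ elements gives (ii) with $w=O(K^{-1/(2d^*)})$.

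Take $K=\lceil k^{1/(2d)}\rceil$. Then $\sigma\Gamma=O(k^{-1/(4d)}\log^{3/2}k)$, and the last term of (2) is
$$O\big(\sqrt q\,k^{-1/2-1/(4dd^*)}\log^4k\big).$$
Since $3dd^*>2dd^*+1$, this is at most $\rho/2$ for $k=\lceil Cq^{1-1/(3dd^*)}\rceil$ with $C$ large. ∎

## E The Proof of Theorem 4

**Upper Bound.** Train $k$ independent empirical risk minimizers, each with expected error at most $\alpha\beta$, and let $\bar f$ be their average. The seed consists of independent uniform variables $U_x\in[0,1]$. Output $h(x)=\mathbf 1[\bar f(x)>U_x]$. The expected error is at most $\alpha\beta$, so the learner is $(\alpha,\beta)$-accurate.

Until the two transcripts differ, each new query reveals a disagreement with conditional probability at most $\|\bar f-\bar f'\|_\infty$. By (F2) for the dual class, $\mathbf E\|\bar f-\bar f'\|_\infty=O(k^{-1/2})$. Thus $\mathbf E\,e_q=O(q/\sqrt k)$, and $k=O(q^2)$ suffices.

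**Lower Bound.** Use Appendix B with $\delta=(1-\beta-\rho)/4$. A root block of size $k$ is divided into $k+1$ pieces by the points of $S$. Put $w_j=\lceil(k+1)2^{-j}\rceil$.

For every root block and every $j$ with $w_j\ge2$, consider the interval formed by its first $w_j$ pieces and the interval formed by its last $w_j$ pieces. The test queries $\lceil C2^{-j/4}\sqrt n\rceil$ independent uniform points in each of these intervals. It makes $O(\sqrt n)$ queries in total.

Condition as in Lemma 3(b), and suppose that some root block has $|\Delta|\ge\gamma_0$. Denote the values of $f_S$ on its pieces by $p_0,\dots,p_k$. One of $p_0,p_k$ is at distance at least $\gamma_0/2$ from the mean of these values. By symmetry, assume it is $p_0$.

Let $\mu_j$ and $s_j$ be the mean and standard deviation of the list $p_0,\dots,p_{w_j-1}$. Since $w_{j+1}\ge w_j/2$, we have $|\mu_{j+1}-\mu_j|\le\sqrt2\,s_j$. Eventually $\mu_j=p_0$, so $\sum_js_j\ge\gamma_0/(2\sqrt2)$. Hence some $j$ satisfies
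$$s_j\ge\frac{\gamma_0}{18}\,2^{-j/4}.$$
For this $j$ we have $w_j\ge2$, and therefore $w_j+1\le3(n+1)2^{-j}$.

Let $I$ be the interval formed by the first $w_j$ pieces, and condition also on its right endpoint. The average of $f_{S'}$ over $I$ is now fixed. The average of $f_S$ over $I$ is $\sum_{l<w_j}p_lE_l$, where the relative lengths $(E_l)$ are uniform on the simplex. Its standard deviation is
$$s=\frac{s_j}{\sqrt{w_j+1}}=\Omega\Big(\frac{2^{j/4}}{\sqrt n}\Big).$$

By (F6), the two averages differ by at least $\delta s/2$, except with probability $\delta$. In that case, the average of $|f_S-f_{S'}|$ over $I$ is also at least $\delta s/2$. For a large enough constant $C$, Lemma 2(c) shows that the queries in $I$ then miss every disagreement with probability at most $\delta$.

Together with Lemma 3(a), this shows that the test finds a disagreement with probability at least $1-\beta-3\delta>\rho$. By Lemma 1(b), a $(q,\rho)$-replicable learner must have $q=O(\sqrt n)$. ∎

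## F The Proof of Proposition 1

Let $\pi_S(x)=\Pr_{h\sim A(S)}[h(x)=1]$, so that $d_1(A(S),A(S'))=\|\pi_S-\pi_{S'}\|_\infty$. For a distribution $\mathcal D$ on $U$ and an example $z=(x,y)\in U$, define
$$\pi_{\mathcal D}=\mathbf E_{S\sim\mathcal D^n}\pi_S,\qquad\ell_{\mathcal D}(z)=|\pi_{\mathcal D}(x)-y|,\qquad\bar\ell_{\mathcal D}=\mathbf E_{z\sim\mathcal D}\,\ell_{\mathcal D}(z).$$
These quantities are continuous in $\mathcal D$, and accuracy gives $\bar\ell_{\mathcal D}\le\alpha+\beta$.

We use Nash's fixed-point argument. Put $c_{\mathcal D}(z)=\max\{0,\ell_{\mathcal D}(z)-\bar\ell_{\mathcal D}\}$. By Brouwer's theorem, the map
$$\mathcal D\longmapsto\frac{\mathcal D+c_{\mathcal D}}{1+\sum_zc_{\mathcal D}(z)}$$
has a fixed point $\mathcal D$. Some $z$ in its support has $c_{\mathcal D}(z)=0$, which forces the denominator to equal $1$. Hence $c_{\mathcal D}$ vanishes, and $\ell_{\mathcal D}(z)\le\alpha+\beta$ for *every* $z\in U$.

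By Jensen's inequality and indistinguishability, $\mathbf E_S\|\pi_S-\pi_{\mathcal D}\|_\infty\le\rho$. Choose $S\in U^n$ with $\|\pi_S-\pi_{\mathcal D}\|_\infty\le\rho$. Then for every $(x,y)\in U$,
$$|\pi_S(x)-y|\le\alpha+\beta+\rho<\tfrac12 .$$
So the majority vote of $A(S)$ is correct on $U$. ∎
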